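\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb, amsmath, amsthm, mathtools, enumerate, hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title[Singular Values of Decaying Semigroups]{Singular Values of Decaying Semigroups, the Weiss Condition, and Quasimode Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many orbits of a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on a Hilbert space decay slowly. For operators $C$ commuting with the semigroup, polynomial bounds for $CT(t)$ in the Schatten class $S_q$, $0<q\leq\infty$, are characterized by an integrated Weiss condition on a sufficiently high power of the resolvent. The number of singular values of $T(t)(I-A)^{-1}$ above a given level is bounded from above and from below by counts of quasimodes of the generator $A$. The two counts differ by a logarithmic widening, which has no effect on polynomial rates. For the wave equation on a square with constant damping on a strip, we determine all singular values of $T(t)A^{-1}$ for $t\geq1$ up to uniform constants.
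\end{abstract}

\maketitle

\section{Introduction}
Let $A$ generate a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on a Hilbert space $X$, and suppose for the moment that $A$ is invertible. The classical solutions of
\[
\dot u(t)=Au(t),\qquad t\geq0,
\]
are the orbits $T(t)A^{-1}x$. The norm $\|T(t)A^{-1}\|$ measures the worst of them at time $t$, but it does not tell us whether slow solutions are few or many. This information is carried by the singular values. Indeed, $s_{n+1}(T(t)A^{-1})$ is the best bound at time $t$ that can be achieved by imposing $n$ linear constraints on the unit vector $x$. Our question is whether the resolvent determines these numbers, uniformly in $n$ and $t$.

The first singular value is well understood. Batty and Duyckaerts \cite{BD} bounded $\|T(t)A^{-1}\|$ from both sides in terms of the resolvent norm on $i\mathbb{R}$. On Hilbert spaces their lower bound is the true rate if the resolvent grows polynomially \cite{BT} or, more generally, with positive increase \cite{RSS}; see also \cite{BCT}, and \cite{PSV} for a criterion of Datko type. Wakaiki \cite{Wak} obtained characterizations on the right half-plane. They rest on the following fact \cite[Lemma~3.4 and Proposition~3.5]{Wak}. If $C$ commutes with the semigroup and $1<p\leq\infty$, then $\sup_{t>0}t^{1/p}\|CT(t)\|<\infty$ if and only if $C$ satisfies the $p$-Weiss condition
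\[
\sup_{\re\lambda>0}(\re\lambda)^{1-1/p}\|CR(\lambda,A)\|<\infty .
\]

Counting problems have been studied for eigenvalues. For example, Sj\"ostrand \cite{Sj} described the distribution of the eigenfrequencies of damped waves, and Stefanov \cite{Stef} bounded the number of resonances from below by the number of quasimodes. For non-normal operators, however, eigenvalues give no upper bounds for singular values. We are not aware of earlier resolvent characterizations of the higher singular values of $T(t)A^{-1}$.

We start from the observation that the norm estimate in \cite[Proposition~3.5]{Wak} comes from a factorization: $CT(t)$ factors through an orthogonal sum of operators $CR(\lambda,A)$ with $\re\lambda=1/t$. This suggests the following condition, in which $\|\cdot\|_q$ is the Schatten (quasi-)norm.

\begin{definition}
Let $0<q\leq\infty$, $\beta\geq0$, and $m\in\mathbb{N}$. An operator $C\in\mathcal{L}(D(A),X)$ satisfies the \emph{$S_q$-Weiss condition of type $(\beta,m)$} if there is $M>0$ such that
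\begin{equation}\label{eq:SW}
\left(\int_{\mathbb{R}}\|CR(\xi+i\eta,A)^m\|_q^q\,d\eta\right)^{1/q}\leq\frac{M}{\xi^{m-\beta-1/q}}
\end{equation}
for all $\xi>0$. For $q=\infty$ the left-hand side is the supremum over $\eta$.
\end{definition}

The $p$-Weiss condition is the case $q=\infty$, $m=1$, $\beta=1/p$. For commuting $C$ and $m>\beta+1/q$, we prove that \eqref{eq:SW} is equivalent to $\sup_{t>0}t^\beta\|CT(t)\|_q<\infty$. Since $CT(s+t)$ is a Hankel kernel, this result is a relative of the description of Schatten class Hankel operators due to Peller and, for $q<1$, to Peller and Semmes; see \cite[Chapter~6]{Pel} and \cite{Sem}. Our proof does not use that theory. Small exponents $q$ are reached by distributing $|C|$ over several resolvents with the help of the Heinz inequality.

For individual singular values we use the following quantities.

\begin{definition}
For $\eta\in\mathbb{R}$ and $\xi>0$, let $N(\eta,\xi)$ be the supremum of the dimensions of the finite-dimensional subspaces of $D(A)$ whose non-zero elements satisfy
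\[
\|(i\eta I-A)x\|<\xi\|x\|.
\]
Such vectors are called \emph{quasimodes} of frequency $\eta$ and width $\xi$. For $r\geq1$, put $\ell_r(\eta)\coloneqq1+\log(r/\max\{1,|\eta|\})$ and
\[
\mathcal{N}(r,\xi)\coloneqq\int_{-r}^r\frac{N(\eta,\xi)}{\xi}\,d\eta,\qquad
\mathcal{N}^*(r,\xi)\coloneqq\int_{-r}^r\frac{N(\eta,\xi\ell_r(\eta))}{\xi\ell_r(\eta)}\,d\eta .
\]
\end{definition}

If $i\eta\in\varrho(A)$, then $N(\eta,\xi)$ is the number of singular values of $R(i\eta,A)$ greater than $1/\xi$. Division by the width compensates for the fact that one quasimode serves a whole interval of frequencies.

Our main result says that, for $t\geq1$, the number of singular values of $T(t)(I-A)^{-1}$ greater than $1/r$ lies between $\mathcal{N}(r,1/t)$ and $\mathcal{N}^*(r,1/t)$. This holds up to constant factors in the arguments and in the values, and these depend only on the bound of the semigroup. Nothing is assumed about the spectrum or about the regularity of the resolvent growth. The two counts need not be comparable, but the upper one gives the true order for every diagonal semigroup, and polynomial bounds for the two are equivalent.

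We apply this result to the wave equation on a square with constant damping on a strip along one side. Stahn \cite{Stahn} proved that $\|T(t)A^{-1}\|$ is of order $t^{-2/3}$; the obstruction to faster decay goes back to Nonnenmacher's appendix to \cite{AL}. We show that about $t^{2/3}$ singular values have this size, and that the remaining ones follow two different power laws, with a transition at $n=t^3$.

Section~\ref{sec:pre} collects facts on singular values. The $S_q$-Weiss condition is treated in Section~\ref{sec:weiss}, quasimode counting in Section~\ref{sec:count}, and the damped wave equation in Section~\ref{sec:wave}.

\subsection*{Notation}
Hilbert spaces are complex, and $\mathbb{N}=\{1,2,\dots\}$. Throughout, $(T(t))_{t\geq0}$ is a $C_0$-semigroup on a Hilbert space $X$ with generator $A$, and $K\geq1$ satisfies $\|T(t)\|\leq K$ for all $t\geq0$. The space $D(A)$ carries the graph norm. We write $R(\lambda,A)\coloneqq(\lambda I-A)^{-1}$ and
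\[
\Phi_\xi(\eta)\coloneqq\xi R(\xi+i\eta,A),\qquad \xi>0,\ \eta\in\mathbb{R},
\]
so that $\|\Phi_\xi(\eta)\|\leq K$. An operator $C\in\mathcal{L}(D(A),X)$ \emph{commutes with the semigroup} if $CT(t)x=T(t)Cx$ for $x\in D(A)$ and $t\geq0$. It then commutes on $D(A)$ with $\int T(t)\,d\mu(t)$ for every finite complex measure $\mu$ on $[0,\infty)$. The symbols $\lesssim$ and $\asymp$ denote one- and two-sided estimates up to constant factors.

\section{Preliminaries}\label{sec:pre}
\subsection{Singular values}
For a bounded operator $S$ between Hilbert spaces, let
\[
s_n(S)\coloneqq\inf\{\|S-F\|:\rank F<n\},\qquad \nu(\varepsilon,S)\coloneqq\#\{n\in\mathbb{N}:s_n(S)>\varepsilon\},
\]
and let $\|S\|_q$ be the $\ell^q$-(quasi-)norm of $(s_n(S))_{n}$. The number $\nu(\varepsilon,S)$ is the rank of the spectral projection of $|S|$ for $(\varepsilon,\infty)$. Hence it is additive over orthogonal sums. We have $s_n(USV)\leq\|U\|s_n(S)\|V\|$ and
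\begin{equation}\label{eq:subadd}
\nu(\varepsilon_1+\varepsilon_2,S_1+S_2)\leq\nu(\varepsilon_1,S_1)+\nu(\varepsilon_2,S_2).
\end{equation}
We also use H\"older's inequality for Schatten classes, the triangle inequality for $\|\cdot\|_q^{\min\{1,q\}}$, and Horn's inequality
\[
\prod_{j=1}^ns_j(S_1S_2)\leq\prod_{j=1}^ns_j(S_1)s_j(S_2);
\]
see \cite{GK,McC}. Horn's inequality extends to non-compact operators, because $s_j(S)$ is the increasing limit of $s_j(SP)$ along the finite-rank orthogonal projections $P$.

\begin{lemma}\label{lem:horn}
Let $S\in\mathcal{L}(X)$, $\|S\|\leq b$, and $0<\delta\leq b$. Then $\nu((b\delta)^{m/2},S^m)\leq2\nu(\delta,S)$ for all $m\in\mathbb{N}$.
\end{lemma}
\begin{proof}
If $n\coloneqq\nu(\delta,S)$ is finite, then Horn's inequality gives
\[
s_{2n+1}(S^m)^{2n+1}\leq\prod_{j=1}^{2n+1}s_j(S)^m\leq(b^n\delta^{n+1})^m\leq(b\delta)^{m(2n+1)/2}.\qedhere
\]
\end{proof}

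For a closed, densely defined operator $S$, let $\nu_-(\varepsilon,S)$ be the rank of the spectral projection $P$ of $|S|$ for $[0,\varepsilon)$. It is additive over orthogonal sums, and it equals the supremum of the dimensions of the finite-dimensional subspaces on which $\|Sx\|<\varepsilon\|x\|$ for $x\neq0$. Moreover,
\begin{equation}\label{eq:offP}
\|(I-P)x\|\leq\varepsilon^{-1}\|Sx\|,\qquad x\in D(S).
\end{equation}
In particular, $N(\eta,\xi)=\nu_-(\xi,i\eta I-A)$. This function is lower semicontinuous in $(\eta,\xi)$, and $\nu(\varepsilon,\cdot)$ and $\|\cdot\|_q$ are lower semicontinuous in the operator norm. All integrands below are therefore measurable.

\subsection{The Heinz inequality and Plancherel's theorem}
Let $H\geq0$ be bounded, let $\|Z\|\leq1$, and let $0<\theta\leq1$. Hansen's inequality \cite{Han} states that $Z^*H^\theta Z\leq(Z^*HZ)^\theta$. Since $s\mapsto s^\theta$ is operator monotone, we obtain the Heinz inequality in the form
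\begin{equation}\label{eq:heinz}
Z^*HZ\leq H\quad\Longrightarrow\quad Z^*H^\theta Z\leq H^\theta .
\end{equation}

The next estimate requires no commutation.

\begin{lemma}\label{lem:planch}
Let $2\leq p<\infty$, $S\in\mathcal{L}(X)$, and $\xi>0$. Then
\[
\int_{\mathbb{R}}\|S\Phi_\xi(\eta)\|_p^p\,d\eta\leq\pi K^p\xi\|S\|_p^p .
\]
\end{lemma}
\begin{proof}
We may assume that $\|S\|_p<\infty$. By the spectral theorem and H\"older's inequality, $\|Sy\|^p\leq\||S|^{p/2}y\|^2\|y\|^{p-2}$. Apply this to $y=\Phi_\xi(\eta)e_j$, where the $e_j$ are orthonormal eigenvectors of $|S\Phi_\xi(\eta)|$, and sum over $j$. We obtain
\[
\|S\Phi_\xi(\eta)\|_p^p\leq K^{p-2}\big\||S|^{p/2}\Phi_\xi(\eta)\big\|_2^2=K^{p-2}\sum_js_j(S)^p\|\Phi_\xi(\eta)^*f_j\|^2,
\]
where the $f_j$ are orthonormal eigenvectors of $|S|$. By Plancherel's theorem,
\[
\int_{\mathbb{R}}\|\Phi_\xi(\eta)^*f_j\|^2d\eta=2\pi\xi^2\int_0^\infty e^{-2\xi t}\|T(t)^*f_j\|^2dt\leq\pi K^2\xi .\qedhere
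\]
\end{proof}

\section{Decay in Schatten classes and the Weiss condition}\label{sec:weiss}
The aim of this section is the following characterization.

\begin{theorem}\label{thm:weiss}
Let $(T(t))_{t\geq0}$ be a bounded $C_0$-semigroup on a Hilbert space $X$ with generator $A$, and let $C\in\mathcal{L}(D(A),X)$ commute with the semigroup. Let $0<q\leq\infty$, $\beta\geq0$, and $m\in\mathbb{N}$ satisfy $m>\beta+1/q$. Then the following are equivalent:
\begin{enumerate}[\upshape(i)]
\item $CT(t)$ extends to a bounded operator on $X$ for each $t>0$, and $\sup_{t>0}t^\beta\|CT(t)\|_q<\infty$.
\item $C$ satisfies the $S_q$-Weiss condition of type $(\beta,m)$.
\end{enumerate}
\end{theorem}

For $C=I$ and $q=1$, this describes the generators of bounded semigroups with $\|T(t)\|_1\lesssim t^{-\beta}$, without any assumption of analyticity.

When $q<\infty$ and $\beta>0$, the restriction on $m$ cannot be relaxed. Indeed, let $A$ be diagonal with simple eigenvalues $-2^{-k}$, $k\in\mathbb{N}$, and let $C=(-A)^\beta$. Then (i) holds. If $m\leq\beta+1/q$, then every $k$ with $2^{-k}\geq\xi$ contributes at least a fixed multiple of $\xi^{\beta q+1-mq}$ to the integral in \eqref{eq:SW}. Hence (ii) fails as $\xi\to0+$.

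We begin the proof with the factorization mentioned in the introduction. It refines the Plancherel arguments in \cite[Theorem~4.7]{BCT} and \cite[Proposition~3.5]{Wak}. The sampling of the resolvent on an arithmetic progression is as in the work of Pr\"uss \cite{Pr}.

\begin{proposition}\label{prop:fact}
For each $m\in\mathbb{N}$ there is $M_m>0$, depending only on $m$ and $K$, with the following property. Let $C\in\mathcal{L}(D(A),X)$ commute with the semigroup, let $\xi>0$ and $\theta\in\mathbb{R}$, and assume that
\[
D_\theta\coloneqq\bigoplus_{k\in\mathbb{Z}}C\Phi_\xi(\theta+2\pi k\xi)^m
\]
is bounded on $\ell^2(\mathbb{Z};X)$. Then $CT(1/\xi)=UD_\theta V$ on $D(A)$ for some bounded operators $U,V$ with $\|U\|\,\|V\|\leq M_m$. In particular, if $C\in\mathcal{L}(X)$, then for all $\varepsilon>0$,
\begin{equation}\label{eq:count}
\nu\big(M_1\varepsilon,CT(1/\xi)\big)\leq\frac{1}{2\pi\xi}\int_{\mathbb{R}}\nu\big(\varepsilon,C\Phi_\xi(\eta)\big)\,d\eta .
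\end{equation}
\end{proposition}
\begin{proof}
Put $\tau\coloneqq1/\xi$, $d\coloneqq m+2$, $\eta_k\coloneqq\theta+2\pi k\xi$, and $\lambda_k\coloneqq\xi+i\eta_k$. Define
\[
G_k\coloneqq\xi\int_0^{2\tau/d}e^{-\lambda_ks}T(s)\,ds=E_k\Phi_\xi(\eta_k),\qquad E_k\coloneqq I-e^{-2\lambda_k\tau/d}T(2\tau/d).
\]
The vectors $G_kx$ are the Fourier coefficients of a function on $[0,\tau]$ that is bounded by $K\|x\|$, and so are the vectors $G_{-k}^*x$. Thus
\begin{equation}\label{eq:bessel}
\sum_k\|G_kx\|^2\leq K^2\|x\|^2,\qquad\sum_k\|G_k^*x\|^2\leq K^2\|x\|^2 .
\end{equation}

Let $g$ be the $d$-fold convolution power of the indicator function of $[0,2/d]$. It is continuous, it vanishes outside $(0,2)$, and $g(1)>0$. For $x,y\in X$, put $h(s)\coloneqq g(\xi s)e^{-\lambda_0s}\langle T(s)x,y\rangle$ for $s\geq0$ and $h(s)\coloneqq0$ for $s<0$. The continuous $\tau$-periodic function $\sum_jh(s+j\tau)$ has the Fourier coefficients $\langle G_k^dx,y\rangle$, which are absolutely summable by \eqref{eq:bessel}. Evaluating its Fourier series at $s=0$, we find
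\[
g(1)e^{-\lambda_0\tau}\langle T(\tau)x,y\rangle=\sum_k\langle G_k^dx,y\rangle .
\]
Replace $x$ by $Cx$, where $x\in D(A)$, and note that $G_k^dCx=G_kE_k^mC\Phi_\xi(\eta_k)^mG_kx$. This gives the factorization with
\[
Vx\coloneqq(G_kx)_k,\qquad U(x_k)_k\coloneqq\frac{e^{\lambda_0\tau}}{g(1)}\sum_kG_kE_k^mx_k .
\]
By \eqref{eq:bessel}, $\|U\|\,\|V\|\leq eK^2(2K)^m/g(1)\eqqcolon M_m$.

For bounded $C$ and $m=1$, it follows that $\nu(M_1\varepsilon,CT(\tau))\leq\sum_k\nu(\varepsilon,C\Phi_\xi(\eta_k))$. Averaging over $\theta\in[0,2\pi\xi]$ yields \eqref{eq:count}.
\end{proof}

For the converse we extend Lemma~\ref{lem:planch} to exponents below $2$.

\begin{lemma}\label{lem:key}
Let $B\in\mathcal{L}(X)$ commute with the semigroup, and let $0<q<\infty$ and $l\in\mathbb{N}$ satisfy $ql\geq2$. Then, for all $\xi>0$,
\[
\int_{\mathbb{R}}\|B\Phi_\xi(\eta)^l\|_q^q\,d\eta\leq\pi K^{ql}\xi\|B\|_q^q .
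\]
\end{lemma}
\begin{proof}
Put $S\coloneqq|B|^{1/l}$ and $X_0\coloneqq(\ker B)^\perp$. By commutation, $\|BT(t)x\|\leq K\|Bx\|$. Hence \eqref{eq:heinz}, with $H=B^*B$ and $Z=T(t)/K$, shows that
\[
\|S^jT(t)x\|\leq K\|S^jx\|,\qquad 1\leq j\leq l .
\]
The range of $S^j$ is dense in $X_0$. The formula $T_j(t)S^jx\coloneqq S^jT(t)x$ therefore defines a $C_0$-semigroup on $X_0$ with bound $K$. Write $\Phi_{(0)}\coloneqq\Phi_\xi(\eta)$, and let $\Phi_{(j)}$ be the corresponding operator for $(T_j(t))_{t\geq0}$. Taking Laplace transforms gives $\Phi_{(j)}S^j=S^j\Phi_{(0)}$. By induction,
\[
|B|\Phi_\xi(\eta)^l=(S\Phi_{(l-1)})\cdots(S\Phi_{(1)})(S\Phi_{(0)}).
\]
Let $p\coloneqq ql$. We apply H\"older's inequality, first for Schatten classes and then for integrals, and use Lemma~\ref{lem:planch} for each of the $l$ semigroups:
\[
\int_{\mathbb{R}}\|B\Phi_\xi(\eta)^l\|_q^q\,d\eta\leq\prod_{j=0}^{l-1}\left(\int_{\mathbb{R}}\|S\Phi_{(j)}\|_p^p\,d\eta\right)^{1/l}\leq\pi K^p\xi\|S\|_p^p .
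\]
Finally, $\|S\|_p^p=\|B\|_q^q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weiss}]
Assume (ii). If $q<\infty$, then the mean of $\|D_\theta\|_q^q$ over $\theta\in[0,2\pi\xi]$ equals
\[
\frac{1}{2\pi\xi}\int_{\mathbb{R}}\|C\Phi_\xi(\eta)^m\|_q^q\,d\eta\leq M^q\xi^{\beta q}.
\]
Thus $\|D_\theta\|_q\leq M\xi^\beta$ for some $\theta$, and this is also true if $q=\infty$. Proposition~\ref{prop:fact} gives (i).

Assume (i). Fix $l\in\mathbb{N}$ with $ql\geq2$ and a non-negative $\chi\in C_c^\infty(2,8)$ with $\sum_{j\in\mathbb{Z}}\chi(2^{-j}t)=1$ for $t>0$. Given $\xi>0$, put $\tau_j\coloneqq2^j/\xi$. Then $R(\xi+i\eta,A)^m=\sum_{j\in\mathbb{Z}}H_j(\eta)$, where
\begin{align*}
H_j(\eta)&\coloneqq\frac{1}{(m-1)!}\int_0^\infty\chi(t/\tau_j)t^{m-1}e^{-(\xi+i\eta)t}T(t)\,dt\\
&\phantom{:}=\tau_j^me^{-i\eta\tau_j}T(\tau_j)\int_1^7w_j(u)e^{-(1+i\eta\tau_j)u}T(\tau_ju)\,du
\end{align*}
and $w_j(u)\coloneqq\chi(1+u)(1+u)^{m-1}e^{u-2^j(1+u)}/(m-1)!$. An integration by parts in the last integral replaces $w_j$ by $w_j'$ and produces the factor $\Phi_{1/\tau_j}(\eta)$. Since $\|w_j^{(l)}\|_{L^1}\lesssim e^{-2^j}$, we obtain
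\[
H_j(\eta)=\tau_j^mT(\tau_j)\Phi_{1/\tau_j}(\eta)^lW_j(\eta),\qquad\|W_j(\eta)\|\lesssim e^{-2^j},
\]
uniformly in $j$, $\xi$, and $\eta$.

In particular, $\|CH_j(\eta)\|\lesssim\tau_j^{m-\beta}e^{-2^j}$, so $\sum_jCH_j(\eta)$ converges in norm. Its sum agrees with $CR(\xi+i\eta,A)^m$ on $D(A)$ and hence on $X$. This already gives (ii) for $q=\infty$. For $q<\infty$, Lemma~\ref{lem:key} with $B=CT(\tau_j)$ yields
\[
\left(\int_{\mathbb{R}}\|CH_j(\eta)\|_q^q\,d\eta\right)^{1/q}\lesssim e^{-2^j}\big(2^j/\xi\big)^{m-\beta-1/q}.
\]
Raise both sides to the power $\min\{1,q\}$ and sum over $j\in\mathbb{Z}$. The series converges because $m>\beta+1/q$, and (ii) follows.
\end{proof}

\section{Singular values and quasimodes}\label{sec:count}
\subsection{Two-sided counting estimate}
We work with $T(t)R(1,A)$ in order to avoid spectral assumptions. If $0\in\varrho(A)$, then $A^{-1}$ and $R(1,A)$ differ by an invertible factor, so $s_n(T(t)A^{-1})\asymp s_n(T(t)R(1,A))$ uniformly in $n$ and $t$.

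\begin{theorem}\label{thm:count}
For each $K\geq1$ there are $L,M\geq1$ such that every $C_0$-semigroup on a Hilbert space with $\sup_{t\geq0}\|T(t)\|\leq K$ has the following properties.
\begin{enumerate}[\upshape a)]
\item For $t>0$ and $r\geq\max\{1,1/t\}$,
\[
\mathcal{N}\Big(r,\frac{1}{Lt}\Big)\leq M\,\nu\Big(\frac{1}{Lr},\,T(t)R(1,A)\Big).
\]
\item For $t\geq1$ and $r\geq1$,
\[
\nu\Big(\frac{L}{r},\,T(t)R(1,A)\Big)\leq M\,\mathcal{N}^*\Big(r,\frac{L}{t}\Big).
\]
\end{enumerate}
\end{theorem}

If $\|R(i\eta,A)\|\lesssim(1+|\eta|)^\alpha$ with $\alpha>0$, then $\mathcal{N}^*(r,\xi)=0$ whenever $\xi r^\alpha$ is small. Thus b) contains the decay estimate of Borichev and Tomilov \cite{BT}. For polynomial rates in both variables, Theorem~\ref{thm:count} gives an equivalence.

\begin{corollary}\label{cor:poly}
Let $A$ generate a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on a Hilbert space. For fixed $\beta\geq0$ and $\gamma>0$, the following are equivalent:
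\begin{enumerate}[\upshape(i)]
\item $s_n(T(t)R(1,A))\lesssim(1+t)^{-\beta}n^{-\gamma}$ for $t\geq0$ and $n\in\mathbb{N}$.
\item $\mathcal{N}(r,\xi)\lesssim\big(r\min\{1,\xi\}^\beta\big)^{1/\gamma}$ for $r\geq1$ and $0<\xi\leq r$.
\end{enumerate}
\end{corollary}

We prove each part of Theorem~\ref{thm:count} for all sufficiently large $L$, with $M$ depending on $K$ and $L$. For $\rho>0$, write $U_\rho\coloneqq\rho R(\rho,A)$. Then $\|U_\rho\|\leq K$, and $I-U_\rho=-AR(\rho,A)$ has norm at most $2K$.

\begin{proof}[Proof of Theorem~\ref{thm:count}.a)]
Let $L\geq15K^2$ and $S\coloneqq T(t)U_r$. Then $\|S\|\leq K$. Since $\|(I-A)U_r\|\leq2Kr$, we have
\[
n\coloneqq\nu\big(1/(4K),S\big)\leq\nu\big(1/(Lr),T(t)R(1,A)\big).
\]
We may assume that $n<\infty$. Multiplying $S$ by a spectral projection of $|S|$, we obtain an operator $F$ with $\|S-F\|\leq1/(4K)$ and $\|F\|_2^2\leq K^2n$.

Let $|\eta|\leq r$, and let $x$ be a unit quasimode of frequency $\eta$ and width $1/(Lt)$. Then $\|T(s)x-e^{i\eta s}x\|\leq Ks/(Lt)$ for $s\geq0$. We have $S\Phi_{1/t}(\eta)=\int T(s)\,d\mu(s)$, where $\mu$ is the convolution of the measures
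\[
\delta_t,\qquad re^{-rs}\,ds,\qquad t^{-1}e^{-s/t-i\eta s}\,ds
\]
on $[0,\infty)$. It satisfies $\int s\,d|\mu|(s)\leq2t+1/r\leq3t$ and $|\int e^{i\eta s}d\mu(s)|=r/|r-i\eta|\geq1/\sqrt2$. Therefore
\[
\|S\Phi_{1/t}(\eta)x\|\geq\frac{1}{\sqrt2}-\frac{3K}{L}\geq\frac12,\qquad\text{and so}\qquad\|F\Phi_{1/t}(\eta)x\|\geq\frac14 .
\]
Summing over an orthonormal basis of a space of such quasimodes gives $N(\eta,1/(Lt))\leq16\|F\Phi_{1/t}(\eta)\|_2^2$. Now Lemma~\ref{lem:planch} shows that $\mathcal{N}(r,1/(Lt))\leq16\pi K^4Ln$.
\end{proof}

For b), we first count the singular values above a fixed level after a frequency cut-off.

\begin{lemma}\label{lem:band}
For each $\delta>0$ there is $\Lambda\geq1$, depending only on $\delta$ and $K$, such that for $\rho\geq\rho'\geq\Lambda\xi>0$,
\begin{align*}
\nu\big(\delta,U_\rho T(1/\xi)\big)&\leq\frac1\xi\int_{|\eta|\leq\Lambda\rho}N(\eta,\Lambda\xi)\,d\eta,\\
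\nu\big(\delta,U_\rho(I-U_{\rho'})T(1/\xi)\big)&\leq\frac1\xi\int_{\rho'/\Lambda\leq|\eta|\leq\Lambda\rho}N(\eta,\Lambda\xi)\,d\eta .
\end{align*}
\end{lemma}
\begin{proof}
Choose $\Lambda\geq1$ such that $\varepsilon\coloneqq4K^3/\Lambda\leq\delta/M_1$. Let $C$ be $U_\rho$ or $U_\rho(I-U_{\rho'})$, so that $\|C\|\leq2K^2$. Write $\Phi=\Phi_\xi(\eta)$ and $\lambda=\xi+i\eta$. The identities
\[
U_\rho\Phi=\frac{\xi U_\rho-\rho\Phi}{\lambda-\rho},\qquad(I-U_{\rho'})\Phi=-R(\rho',A)(\lambda\Phi-\xi I)
\]
give
\[
\|U_\rho\Phi\|\leq\frac{2K\rho}{|\eta|},\qquad\|(I-U_{\rho'})\Phi\|\leq\frac{K^2(|\eta|+2\xi)}{\rho'} .
\]
Hence $\|C\Phi\|\leq\varepsilon$ for $\eta$ outside the respective domain of integration.

For arbitrary $\eta$, let $P$ be the spectral projection of $|i\eta I-A|$ for $[0,\Lambda\xi)$. Since $(i\eta I-A)\Phi=\xi(I-\Phi)$, the estimate \eqref{eq:offP} yields $\|C(I-P)\Phi\|\leq4K^3/\Lambda=\varepsilon$. Thus $\nu(\varepsilon,C\Phi)\leq\rank P=N(\eta,\Lambda\xi)$. It remains to apply \eqref{eq:count}.
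\end{proof}

To reach the level $1/r$, we take high powers of the operators in Lemma~\ref{lem:band}. By Lemma~\ref{lem:horn}, this at most doubles the count, whatever the power.

\begin{proof}[Proof of Theorem~\ref{thm:count}.b)]
Put $\kappa\coloneqq(8K)^8$ and $\delta\coloneqq1/(8K^3\kappa^2)$, and take $\Lambda$ from Lemma~\ref{lem:band}. Choose $r_0\geq e^2$ such that $\sqrt r\geq\Lambda^2\log r$ for $r\geq r_0$, and let
\[
L\geq\max\{Kr_0,\,(2eK^3+1)\Lambda\}.
\]
For $r<r_0$ the left-hand side in b) is zero, because $\|T(t)R(1,A)\|\leq K$.

Let $r\geq r_0$ and $t\geq1$. Put $m_a\coloneqq2^a$, and let $J\geq0$ be the integer with $2m_J\leq\log r<4m_J$. For $0\leq a\leq J$, define
\[
\rho_a\coloneqq\frac{e^{-m_a}r}{\Lambda},\qquad\xi_a\coloneqq\frac{m_a}{t},\qquad V_a\coloneqq U_{\rho_a}.
\]
Then $\rho_a\geq\rho_J\geq\sqrt r/\Lambda\geq\Lambda\xi_J\geq\Lambda\xi_a$. Let
\[
S_a\coloneqq V_a(I-V_{a+1})T(t/m_a)\quad(a<J),\qquad S_J\coloneqq V_JT(t/m_J).
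\]
These operators have norm at most $2K^3$.

\emph{Step 1: decomposition.} Splitting the binomial expansion of $(z+(1-z))^{2m-1}$ into two halves, we obtain polynomials $P_m,Q_m$ with
\[
1=z^mP_m(z)+(1-z)^mQ_m(z).
\]
Each of them is a combination of products of $m-1$ factors $z$ or $1-z$, with positive coefficients of sum at most $4^m$. Hence $P_m(V_a)$ and $Q_m(V_a)$ have norm at most $(8K)^m$. Put $\Psi_a\coloneqq V_a^{m_a}P_{m_a}(V_a)$. Then $\Psi_0=V_0$, $\|\Psi_a\|\leq(8K^2)^{m_a}$, and
\[
I=(I-V_0)+\sum_{a=0}^{J-1}\Psi_0\cdots\Psi_a(I-\Psi_{a+1})+\Psi_0\cdots\Psi_J .
\]
All these operators commute, and $I-\Psi_{a+1}=(I-V_{a+1})^{2m_a}Q_{2m_a}(V_{a+1})$. Consequently,
\begin{equation}\label{eq:decomp}
T(t)R(1,A)=T(t)R(1,A)(I-V_0)+\sum_{a=0}^JB_aS_a^{m_a},
\end{equation}
where
\begin{align*}
B_a&\coloneqq R(1,A)(I-V_{a+1})^{m_a}Q_{2m_a}(V_{a+1})P_{m_a}(V_a)\Psi_0\cdots\Psi_{a-1}\quad(a<J),\\
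B_J&\coloneqq R(1,A)P_{m_J}(V_J)\Psi_0\cdots\Psi_{J-1}.
\end{align*}
We have $\|\Psi_0\cdots\Psi_{a-1}\|\leq(8K^2)^{m_a}$ and
\[
\|R(1,A)(I-V_a)\|=\|AR(1,A)R(\rho_a,A)\|\leq\frac{2K^2\Lambda e^{m_a}}{r}.
\]
Using also $1\leq e^{4m_J}/r$ in the case $a=J$, we find that
\[
\|B_a\|\leq\frac{\Lambda\kappa^{m_a}}{r},\qquad0\leq a\leq J .
\]
The first term on the right-hand side of \eqref{eq:decomp} has norm at most $2eK^3\Lambda/r$.

\emph{Step 2: counting.} Since $(2K^3\delta)^{1/2}=1/(2\kappa)$, Lemma~\ref{lem:horn} shows that
\[
\nu\big(2^{-m_a}\Lambda/r,\,B_aS_a^{m_a}\big)\leq2\nu(\delta,S_a).
\]
As $\sum_a2^{-m_a}\leq1$, it follows from \eqref{eq:subadd}, \eqref{eq:decomp}, and Lemma~\ref{lem:band} that
\begin{equation}\label{eq:sum}
\nu\big(L/r,T(t)R(1,A)\big)\leq2\sum_{a=0}^J\frac{t}{m_a}\int_{I_a}N\Big(\eta,\frac{\Lambda m_a}{t}\Big)d\eta ,
\end{equation}
where
\[
I_a\coloneqq\{\Lambda^{-2}e^{-2m_a}r\leq|\eta|\leq e^{-m_a}r\}\quad(a<J),\qquad I_J\coloneqq\{|\eta|\leq e^{-m_J}r\}.
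\]
With $\Lambda'\coloneqq5+2\log\Lambda$, we have $m_a\leq\ell_r(\eta)\leq\Lambda'm_a$ on $I_a$. In particular, no point belongs to more than $1+\log_2\Lambda'$ of these sets. Since $N$ is non-decreasing in the width, the right-hand side of \eqref{eq:sum} is at most $2L\Lambda'(1+\log_2\Lambda')\,\mathcal{N}^*(r,L/t)$.
\end{proof}

Splitting $[-r,r]$ into the sets on which $l+1\leq\ell_r<l+2$, we see that
\begin{equation}\label{eq:star}
\mathcal{N}^*(r,\xi)\leq2\sum_{0\leq l\leq\log r}\mathcal{N}\big(e^{-l}r,(l+2)\xi\big).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Put $a\coloneqq1/\gamma$ and $b\coloneqq\beta/\gamma$. Since $\|T(t)R(1,A)\|\leq K$, the statement (i) is equivalent to
\begin{equation}\label{eq:poly}
\nu\big(1/r,T(t)R(1,A)\big)\lesssim r^a(1+t)^{-b},\qquad r\geq1,\ t\geq0 .
\end{equation}
This implies (ii) by Theorem~\ref{thm:count}.a), applied with $t=1/(L\xi)$ and with $Lr$ in place of $r$.

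Conversely, (ii) gives
\[
\mathcal{N}(r,\xi)\leq\mathcal{N}(\max\{r,\xi\},\xi)\lesssim r^a(1+\xi)^a\xi^b
\]
for all $r\geq1$ and $\xi>0$. By \eqref{eq:star} and Theorem~\ref{thm:count}.b), the estimate \eqref{eq:poly} holds for $t\geq1$. Moreover, $\|(I-A)x\|<r\|x\|$ implies $\|(i\eta I-A)x\|<3r\|x\|$ for $|\eta|\leq r$. Hence $\nu(1/r,R(1,A))\leq\frac32\mathcal{N}(3r,3r)\lesssim r^a$, which gives \eqref{eq:poly} for $0\leq t\leq1$.
\end{proof}

\subsection{Example}
In Theorem~\ref{thm:count}.b), one cannot replace $\mathcal{N}^*$ by $\mathcal{N}$. For $X=\mathbb{C}$ and $A=-1$, we have $\mathcal{N}(r,\xi)=0$ for all $r$ whenever $\xi\leq1$, although $T(t)\neq0$.

In fact, b) can be reversed for every diagonal semigroup. Let $A$ have an orthonormal basis of eigenvectors with eigenvalues $\lambda_j$, $\re\lambda_j\leq0$. We show that
\begin{equation}\label{eq:diag}
\mathcal{N}^*\Big(r,\frac1{2t}\Big)\leq24\,\nu\Big(\frac{1}{2er},T(t)R(1,A)\Big),\qquad r,t\geq1 .
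\end{equation}
Put $w\coloneqq\ell_r/(2t)$ and $E_j\coloneqq\{\eta\in[-r,r]:|i\eta-\lambda_j|<w(\eta)\}$. The left-hand side equals $\sum_j\int_{E_j}d\eta/w(\eta)$. The function $w$ is $\frac12$-Lipschitz, so any $\eta,\eta'\in E_j$ satisfy $\frac13\leq w(\eta)/w(\eta')\leq3$ and $|\eta-\eta'|\leq4w(\eta')$. Each integral is therefore at most $24$. If $E_j$ contains a point $\eta$, then
\[
e^{t\re\lambda_j}>e^{-\ell_r(\eta)/2},\qquad|1-\lambda_j|\leq2\max\{1,|\eta|\}e^{\ell_r(\eta)/2}.
\]
Hence $|e^{t\lambda_j}/(1-\lambda_j)|>1/(2er)$, and \eqref{eq:diag} follows.

\section{Wave equation with damping on a strip}\label{sec:wave}
Let $\Omega\coloneqq(0,\pi)^2$ and $0<\sigma<\pi$, and let $b(x)$ be the indicator function of $(\sigma,\pi)$. Consider
\[
u_{tt}-\Delta u+b(x)u_t=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\]
Equip $X\coloneqq H_0^1(\Omega)\times L^2(\Omega)$ with the norm given by $\|(u,v)\|^2=\|\nabla u\|^2+\|v\|^2$. The operator $A(u,v)\coloneqq(v,\Delta u-bv)$ with domain $(H^2\cap H^1_0)\times H^1_0$ generates a contraction semigroup $(T(t))_{t\geq0}$. It has compact resolvent and, by unique continuation, no eigenvalues on $i\mathbb{R}$. All constants in this section depend only on $\sigma$.

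\begin{theorem}\label{thm:wave}
Uniformly for $t\geq1$ and $n\in\mathbb{N}$,
\[
s_n\big(T(t)A^{-1}\big)\asymp
\begin{cases}
t^{-2/3},&n\leq t^{2/3},\\
t^{-2/7}n^{-4/7},&t^{2/3}\leq n\leq t^3,\\
t^{-1/2}n^{-1/2},&n\geq t^3 .
\end{cases}
\]
\end{theorem}

The case $n=1$ is the result of \cite{Stahn}. As in \cite{AL,Stahn}, we separate variables. This leads to the operator $H_\eta\coloneqq-d^2/dx^2+i\eta b$ on $L^2(0,\pi)$ with Dirichlet boundary conditions. Put $\mu_j\coloneqq j\pi/\sigma$.

\begin{lemma}\label{lem:1d}
There are $c,M>0$ such that the following statements hold for all $\eta\geq1$, $E\in\mathbb{R}$, and $\varepsilon>0$, where $J\coloneqq\varepsilon+\varepsilon^{1/2}\eta^{1/4}$.
\begin{enumerate}[\upshape a)]
\item If $\varepsilon\leq c\eta$, then
\[
\nu_-(\varepsilon,H_\eta-E)\leq2\,\#\{j\in\mathbb{N}:j\leq MJ,\ |E-\mu_j^2|\leq M\varepsilon\}.
\]
\item If some $j\in\mathbb{N}$ satisfies $j\leq cJ$ and $|E-\mu_j^2|\leq\varepsilon/2$, then $\nu_-(\varepsilon,H_\eta-E)\geq1$.
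\end{enumerate}
\end{lemma}
\begin{proof}
a) Let $W\neq\{0\}$ be a subspace on which $\|(H_\eta-E)v\|\leq\varepsilon\|v\|$. Take a unit vector $v\in W$, and put
\[
h\coloneqq(H_\eta-E)v,\qquad\xi\coloneqq\varepsilon/\eta\leq c\leq\tfrac12,\qquad Z\coloneqq|i\eta-E|^{1/2}\geq1 .
\]
Let $\|\cdot\|_b$ be the norm of $L^2(\sigma,\pi)$. The imaginary and real parts of $\langle h,v\rangle$, together with Poincar\'e's inequality, give
\begin{equation}\label{eq:basic}
\|v\|_b^2\leq\xi,\qquad1\leq\|v'\|^2\leq E+\varepsilon\leq2Z^2 .
\end{equation}
By the equation, $\|v''\|_b\leq Z^2\xi^{1/2}+\varepsilon\leq2Z^2\xi^{1/2}$. Interpolation and $v(\pi)=0$ then yield
\begin{equation}\label{eq:trace}
\|v'\|_b\lesssim Z\xi^{1/2},\qquad|v(\sigma)|^2\leq2\|v\|_b\|v'\|_b\lesssim Z\xi .
\end{equation}

The function $\mathcal{E}\coloneqq|v'|^2+E|v|^2$ has derivative $2\re\big(\overline{v'}(i\eta bv-h)\big)$. By \eqref{eq:basic} and \eqref{eq:trace}, its variation on $(0,\pi)$ is $O(\varepsilon Z)$, and its mean over $(\sigma,\pi)$ is $O(\xi Z^2)$. Hence
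\[
E\leq\int_0^\pi\mathcal{E}\,dx\lesssim\xi Z^2+\varepsilon Z .
\]
If $E\geq0$, we insert $Z^2\leq E+\eta$. For small $c$ this gives $E\lesssim\varepsilon^2+\varepsilon\eta^{1/2}\leq J^2$. In view of \eqref{eq:basic} and $\varepsilon\leq J^2$, we have in all cases
\begin{equation}\label{eq:E}
-\varepsilon\leq E,\qquad|E|\lesssim J^2,\qquad1\lesssim J .
\end{equation}

Let $v_j$ and $h_j$ be the coefficients of the restrictions of $v$ and $h$ to $(0,\sigma)$ in the orthonormal basis $\sqrt{2/\sigma}\sin\mu_jx$. Integration by parts and \eqref{eq:basic} give
\begin{equation}\label{eq:coef}
|\mu_j^2-E|\,|v_j|\leq|h_j|+\sqrt{2/\sigma}\,\mu_j|v(\sigma)|,\qquad\sum_j|v_j|^2\geq\frac12 .
\end{equation}
If $v(\sigma)=0$ and $v_j=0$ whenever $|\mu_j^2-E|\leq2\varepsilon$, then the first inequality gives $\sum_j|v_j|^2\leq1/4$, which contradicts the second. Thus
\[
\dim W\leq1+\#\{j:|E-\mu_j^2|\leq2\varepsilon\}.
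\]
By \eqref{eq:E}, every $j$ with $|E-\mu_j^2|\lesssim\varepsilon$ satisfies $j\lesssim J$. It therefore remains to show that $\delta\coloneqq\min_j|E-\mu_j^2|\lesssim\varepsilon$.

From \eqref{eq:E} and the spacing of the $\mu_j^2$ we have $\delta\lesssim J$. This suffices if $\varepsilon\geq\eta^{1/2}$, since then $J\leq2\varepsilon$. Let $\varepsilon<\eta^{1/2}$ and $\delta>0$. Then $J\leq2\varepsilon^{1/2}\eta^{1/4}$ and $Z^2\lesssim\eta$, so \eqref{eq:trace} gives $|v(\sigma)|\lesssim\varepsilon/J$. Put $\omega\coloneqq\max\{E,0\}^{1/2}$. At most two indices satisfy $|\mu_j-\omega|<\pi/\sigma$, and for them $\mu_j\lesssim J$. For the others we use $\mu_j/|\mu_j^2-E|\leq1/|\mu_j-\omega|$. This yields
\[
\sum_j\frac{\mu_j^2}{(\mu_j^2-E)^2}\lesssim\frac{J^2}{\delta^2}+1\lesssim\frac{J^2}{\delta^2}.
\]
Now \eqref{eq:coef} implies $1\lesssim\varepsilon^2/\delta^2$, as required.

b) It suffices to find, for each $j$, a function $v\neq0$ in the domain of $H_\eta$ with
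\begin{equation}\label{eq:qm}
\|(H_\eta-\mu_j^2)v\|\lesssim\min\{j,\,j^2\eta^{-1/2}\}\|v\|,
\end{equation}
because for $j\leq cJ$ with $c\leq1/2$ the minimum is at most $2c\varepsilon$.

Let $0<c'\leq1$ be a small constant. If $\mu_j\geq c'\eta^{1/2}$, take $v=\chi e^{i\mu_jx}$ with a fixed non-zero $\chi\in C_c^\infty(0,\sigma)$. Otherwise, let $z^2=i\eta-\mu_j^2$ with $\re z>0$, so that $\re z\asymp|z|\asymp\eta^{1/2}$. Put $a\coloneqq(-1)^{j+1}\mu_jz^{-1}\tanh(z(\pi-\sigma))$ and
\[
v(x)\coloneqq
\begin{cases}
\sin\mu_jx+a\sin\dfrac{\pi x}{2\sigma}\,\cos\big(\mu_j(x-\sigma)\big),&x\leq\sigma,\\[6pt]
a\,\dfrac{\sinh(z(\pi-x))}{\sinh(z(\pi-\sigma))},&x\geq\sigma .
\end{cases}
\]
This function is $C^1$ and vanishes at $0$ and $\pi$. The function $(H_\eta-\mu_j^2)v$ is zero on $(\sigma,\pi)$ and is $O(|a|\mu_j)$ on $(0,\sigma)$. Since $|a|\lesssim\mu_j\eta^{-1/2}\leq c'$, we have $\|v\|\gtrsim1$ for small $c'$, and \eqref{eq:qm} follows.
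\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wave}]
\emph{Step 1: reduction to one dimension.} Let $P_\eta\coloneqq-\Delta-\eta^2+i\eta b$ on $L^2(\Omega)$, with domain $H^2\cap H^1_0$. Expansion in the functions $\sin ky$ gives
\begin{equation}\label{eq:sep}
\nu_-(\varepsilon,P_\eta)=\sum_{k\in\mathbb{N}}\nu_-\big(\varepsilon,H_\eta-(\eta^2-k^2)\big).
\end{equation}
We claim that there are $\xi_0,M_0>0$ such that, for $\eta\geq1$,
\begin{equation}\label{eq:red}
\nu_-(\xi\eta,P_\eta)\leq N(\eta,\xi)\quad(\xi>0),\qquad N(\eta,\xi)\leq\nu_-(M_0\xi\eta,P_\eta)\quad(\xi\leq\xi_0).
\end{equation}
The first inequality follows from $(i\eta I-A)(u,i\eta u)=(0,P_\eta u)$.

For the second, let $(i\eta I-A)(u,v)=(f,g)$. Then $v=i\eta u-f$ and $P_\eta u=g+(i\eta+b)f$. Put $w\coloneqq i\eta(\eta^2-\Delta)^{-1}f$ and $\tilde u\coloneqq u+w$. By the spectral theorem, $\|\Delta w\|$, $\|\nabla w\|$, and $\eta\|w\|$ are at most $\|\nabla f\|$. Moreover,
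\[
P_\eta\tilde u=g+bf-2\Delta w+i\eta bw,\qquad\|\nabla\tilde u\|^2=\eta^2\|\tilde u\|^2+\re\langle P_\eta\tilde u,\tilde u\rangle .
\]
Therefore
\[
\|P_\eta\tilde u\|\lesssim\|(f,g)\|,\qquad\|(u,v)\|\lesssim\eta\|\tilde u\|+\|(f,g)\| .
\]
On a space of quasimodes of sufficiently small width $\xi$, the linear map $(u,v)\mapsto\tilde u$ is thus injective, and $\|P_\eta\tilde u\|\lesssim\xi\eta\|\tilde u\|$. This proves \eqref{eq:red}.

\emph{Step 2: upper count.} Put
\[
J(r,\xi)\coloneqq\xi r+\xi^{1/2}r^{3/4},\qquad\omega_{jk}\coloneqq(\mu_j^2+k^2)^{1/2}.
\]
Complex conjugation shows that $N$ is even in $\eta$. Since $i\mathbb{R}\subset\varrho(A)$, we may decrease $\xi_0$ so that $N(\eta,\xi_0)=0$ for $|\eta|\leq1$, and also so that Lemma~\ref{lem:1d}.a) applies with $\varepsilon=M_0\xi\eta$ for $\xi\leq\xi_0$. For such $\xi$ and $1\leq\eta\leq r$, it follows from \eqref{eq:sep} and \eqref{eq:red} that
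\[
N(\eta,\xi)\leq2\,\#\{(j,k):j\leq M'J(r,\xi),\ |\eta-\omega_{jk}|\leq M'\xi\}
\]
with a constant $M'$. Only indices $k\lesssim r$ occur. Integrating in $\eta$, we obtain
\begin{equation}\label{eq:up1}
\mathcal{N}(r,\xi)\lesssim r\lfloor M'J(r,\xi)\rfloor,\qquad r\geq1,\ \xi\leq\xi_0 .
\end{equation}

The operator $A$ is a bounded perturbation of a skew-adjoint operator with eigenvalues $\pm i(j^2+k^2)^{1/2}$. Hence $\nu(1/r,R(1,A))\lesssim r^2$, and Theorem~\ref{thm:count}.a) gives
\begin{equation}\label{eq:up2}
\mathcal{N}(r,\xi)\lesssim\max\{r,\xi\}^2\lesssim r^2\xi^2,\qquad r\geq1,\ \xi\geq\xi_0 .
\end{equation}
Inserting \eqref{eq:up1} and \eqref{eq:up2} into \eqref{eq:star}, we find that
\[
\mathcal{N}^*(r,\xi)\lesssim rJ(r,\xi),\qquad r\geq1,\ \xi\leq L .
\]
For $0\leq l\leq\log r$ we also have $(l+2)\xi\leq J(e^{-l}r,(l+2)\xi)\leq2J(r,\xi)$. By \eqref{eq:star} and \eqref{eq:up1}, $\mathcal{N}^*(r,\xi)=0$ whenever $J(r,\xi)$ is sufficiently small.

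\emph{Step 3: lower count.} Let $\xi\leq1$, and let $J\coloneqq J(r,\xi)$ be large. Since $J\leq2r$, the number $r$ is large as well. For a small constant $c_1>0$, consider the pairs $(j,k)$ with
\[
c_1J/2\leq j\leq c_1J,\qquad r/2\leq k\leq3r/4 .
\]
Their number is comparable to $rJ$, and the intervals $I_{jk}\coloneqq[\omega_{jk},\omega_{jk}+c_1\xi/4]$ lie in $[r/2,r]$. For fixed $k$ these intervals are disjoint, because $\omega_{j+1,k}-\omega_{jk}\geq j/r\geq c_1\xi/2$. If $\eta\in I_{jk}$, then
\[
j\leq2c_1J(\eta,\xi),\qquad|\eta^2-k^2-\mu_j^2|\leq\xi\eta/2 .
\]
By Lemma~\ref{lem:1d}.b), the $k$th term of \eqref{eq:sep} with $\varepsilon=\xi\eta$ is then at least $1$. Hence \eqref{eq:red} gives $\mathcal{N}(r,\xi)\gtrsim rJ(r,\xi)$.

\emph{Step 4: conclusion.} For $t\geq1$, put
\[
\nu_t(r)\coloneqq\nu\big(1/r,T(t)R(1,A)\big),\qquad F_t(r)\coloneqq rJ(r,1/t)=\frac{r^2}{t}+\frac{r^{7/4}}{t^{1/2}} .
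\]
Note that $\nu_t(r)=0$ for $r\leq1$. By Theorem~\ref{thm:count} and Steps~2 and~3, we have $\nu_t(r)\lesssim F_t(r)$ for all $r>0$, and there are $c_2,c_3>0$ such that
\[
\nu_t(r)=0\quad\text{for }r\leq c_2t^{2/3},\qquad\nu_t(r)\gtrsim F_t(r)\quad\text{for }r\geq c_3t^{2/3}.
\]
Since $F_t(\theta r)\geq\theta F_t(r)$ for $\theta\geq1$, it follows that
\[
s_n\big(T(t)A^{-1}\big)\asymp s_n\big(T(t)R(1,A)\big)\asymp\frac{1}{\max\{t^{2/3},F_t^{-1}(n)\}} .
\]
Finally, $F_t^{-1}(n)\asymp\min\{t^{2/7}n^{4/7},\,t^{1/2}n^{1/2}\}$, which gives the three cases.
\end{proof}

\end{document}
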